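# How short is the proof that high-capacity models are hard to audit?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that has passed a fairness audit can replace its model by any other model that gives the same answers on the audited points. Godinot, Le Merrer, Trédan, Penzo and Taïani computed how far demographic parity can then move when the hypothesis class contains every labeling. They deduced that no audit, adaptive or not, gives a better guarantee than random sampling.

We prove their theorem in full by a chain of three equalities. The idea is to optimize over the *difference* of two consistent models, which removes both the conditioning on the audit set and the pair of optimization problems in the original proof. The same sum gives their formula for dictionary models and a two-sided version of their bound for classes that overfit benignly.

## I. Introduction

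A black-box audit observes a model on a small part of its input space, but its conclusion is meant to hold for all users, and to keep holding once the auditor has left. Yan and Zhang [2] formalized this requirement as *manipulation-proofness*. Godinot et al. [1] then showed that, against sufficiently expressive models, careful selection of the queries does nothing to achieve it.

*Threat model.* The platform announces a hypothesis class $\mathcal H$ and serves some $h\in\mathcal H$.

- *The auditor* knows $\mathcal H$ and the group of every input. It queries $h$, possibly adaptively, on a set $S$.
- *The platform* may afterwards deploy any member of $\mathcal H$ that agrees with $h$ on $S$.

The quality of the audit is measured by the spread, or *diameter*, of the fairness values that remain available to the platform.

*Problem.* The main theorem of [1], Theorem 1 ("No need to aim"), gives this diameter exactly when $\mathcal H$ contains all binary functions. Its proof has four steps. It expands demographic parity into four terms conditioned on the group and on membership in $S$, and regroups them into a maximization and a minimization. It then solves both problems with explicit classifiers and subtracts the optima. To our knowledge, later work on auditing has used the theorem without giving another proof. We ask how much of this argument is needed.

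*Contributions.*

1. We prove the main theorem of [1] in one display, using only the definitions and the triangle inequality, and we deduce the optimality of random sampling (Section III-A).
2. We recover the formula of [1] for dictionary models from the same sum (Section III-B).
3. We recover the lower bound of [1] under benign overfitting, and add a two-sided estimate that becomes exact when the error rate is zero (Section III-C).

None of our proofs relies on a cited result. The ingredients are classical and are credited in Section IV.

## II. Audits, version spaces and diameters

### A. Notations

The setting is that of [1]. The input space $\mathcal X$ is finite, and each $x\in\mathcal X$ has a sensitive attribute $x_A\in\{0,1\}$. We write $\mathcal X_a=\{x: x_A=a\}$, $n_a=|\mathcal X_a|$ and $\overline S=\mathcal X\setminus S$.

A random input $X$ has law $P$, under which both groups have positive probability. The law is uniform in [1]. Here it is arbitrary unless we say otherwise. Let
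$$P_a(x)=\mathbb P(X=x\mid X_A=a),\qquad P_a(T)=\sum_{x\in T}P_a(x).$$

The *demographic parity* of $g:\mathcal X\to\{0,1\}$ is, as in [1], [2], the signed gap $\mathbb P(g(X)=1\mid X_A=1)-\mathbb P(g(X)=1\mid X_A=0)$. Written out, it is
$$\mu(g)=\sum_{x\in\mathcal X} g(x)\,\big(P_1(x)-P_0(x)\big).\tag{1}$$

The *version space* and its *$\mu$-diameter* are
$$\mathcal H(h,S)=\{g\in\mathcal H: g=h\text{ on }S\},\qquad \operatorname{diam}_\mu\mathcal H(h,S)=\max_{g,g'\in\mathcal H(h,S)}|\mu(g)-\mu(g')|.$$

### B. What does it mean to beat random sampling?

An *audit algorithm with budget $s$* queries at most $s$ points. Each query may depend on earlier answers and on random coins. A *random audit* [1, Algorithm 1] fixes one quota per group, then draws that many points from the group, uniformly and without replacement. Following [1], we compare audits of equal budget by the $\mu$-diameter they leave, and the smaller diameter is the better guarantee.

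## III. The optimality of random audits, by linearity

Since $\mu$ is linear, $\mu(g)-\mu(g')$ depends only on $g-g'$. Computing a diameter therefore comes down to one question. **Which differences can two consistent models have?** We apply this question to the three kinds of hypothesis classes studied in [1], starting with the main case.

### A. Classes that contain every labeling

Two consistent models must agree on $S$. When every labeling is allowed, nothing else constrains them.

**Theorem 1** (Only the unqueried mass counts; [1, Theorem 1]). *If $\mathcal H=\{0,1\}^{\mathcal X}$, then every $S\subseteq\mathcal X$ and every $h\in\mathcal H$ satisfy*
$$\operatorname{diam}_\mu\mathcal H(h,S)=2-\big(\mathbb P(X\in S\mid X_A=1)+\mathbb P(X\in S\mid X_A=0)\big).$$

*Proof.* The differences $u=g-g'$ of members of $\mathcal H(h,S)$ are exactly the maps $\mathcal X\to\{-1,0,1\}$ that vanish on $S$. So, by (1),
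$$
\begin{aligned}
\operatorname{diam}_\mu\mathcal H(h,S)
&=\max_u\Big|\sum_{x\notin S}u(x)\big(P_1(x)-P_0(x)\big)\Big|\\
&=\sum_{x\notin S}\big|P_1(x)-P_0(x)\big|\\
&=\big(1-P_1(S)\big)+\big(1-P_0(S)\big).
\end{aligned}\tag{2}
$$
The second equality is the triangle inequality, which is tight when $u=\operatorname{sign}(P_1-P_0)$ outside $S$. The third holds because, at each $x$, one of $P_1(x)$ and $P_0(x)$ is zero. ∎

This is the complete proof. It evaluates neither the largest nor the smallest attainable parity. It also never conditions on $X\in S$ or $X\notin S$. Audit sets that miss a group or exhaust it, for which some conditional probabilities in [1] are undefined, therefore need no separate treatment.

The first two equalities of (2) hold for any two distributions $P_1,P_0$. Taking the laws of $X$ given an event $E$ and given its complement covers the general parity measures of [1, Section II]. Their diameter is the second line of (2), which equals the third whenever $X$ determines $E$.

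We now draw the consequence for audits. A single choice of quotas works against all models and all competing algorithms.

**Corollary 1** (Random sampling is optimal). *Let $P$ be uniform, $\mathcal H=\{0,1\}^{\mathcal X}$ and $s\le|\mathcal X|$. Name the groups so that $n_1\le n_0$, and put $t=\min(s,n_1)$. Let $R$ be any output of the random audit with quota $t$ in $\mathcal X_1$ and quota $s-t$ in $\mathcal X_0$. Then, for every $h$ and every $S$ with $|S|\le s$,*
$$\operatorname{diam}_\mu\mathcal H(h,R)\le\operatorname{diam}_\mu\mathcal H(h,S).$$

*Proof.* The quotas are feasible because $s\le n_0+n_1$. Let $k=|S\cap\mathcal X_1|$. Since $k\le t$ and $n_1\le n_0$,
$$P_1(S)+P_0(S)\le\frac{k}{n_1}+\frac{s-k}{n_0}\le\frac{t}{n_1}+\frac{s-t}{n_0}=P_1(R)+P_0(R).\tag{3}$$
Now apply Theorem 1. ∎

Every run of an audit algorithm with budget $s$ ends with such a set $S$. Hence **when all labelings are allowed, no run of any audit leaves a smaller diameter than this random audit.**

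### B. Classes with a limited memory

The next class restricts the number of positive labels, and thus the number of entries $+1$ and $-1$ in a difference.

**Definition 1** (Dictionaries [1]). The class $\mathcal D_m$ consists of the maps $\mathcal X\to\{0,1\}$ that take the value $1$ at most $m$ times.

**Theorem 2** (Diameter of dictionaries; [1, Theorem 2]). *Let $P$ be uniform, $d\in\mathcal D_m$ and $S\subseteq\mathcal X$. Put $m'=m-|\{x\in S:d(x)=1\}|$. Then*
$$\operatorname{diam}_\mu\mathcal D_m(d,S)=\frac{\min(|\mathcal X_1\setminus S|,\,m')}{n_1}+\frac{\min(|\mathcal X_0\setminus S|,\,m')}{n_0}.$$

*Proof sketch.* A difference $u$ now has at most $m'$ entries of each sign. The best choice puts the positive entries in $\mathcal X_1\setminus S$ and the negative ones in $\mathcal X_0\setminus S$. Appendix A gives the full proof.

### C. Classes that overfit benignly

The maximum in (2) is attained by a single difference. A class that can approximate this difference should have nearly the same diameter as the class of all functions.

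**Definition 2** (Benign class). A class $\mathcal H$ is *$(d_0,\epsilon)$-benign* if, for all $h\in\mathcal H$ and all $S$ with $|S|\le d_0$, there are $g,g'\in\mathcal H(h,S)$ whose error sets
$$B=\{x\notin S: g(x)\ne x_A\},\qquad B'=\{x\notin S: g'(x)\ne 1-x_A\}$$
each have probability at most $\epsilon P(\overline S)$.

Corollary 1 of [1] assumes benign overfitting with respect to $x_A$ and $1-x_A$. This asks for such $g$ and $g'$ for every labeling of $S$, with error rate exactly $\epsilon$ outside $S$, and so it implies Definition 2.

Write $\nu=P_0+P_1$, so that the diameter in Theorem 1 is $\nu(\overline S)$. Let $p=\min_a P(\mathcal X_a)$.

**Corollary 2** (Diameter of benign classes). *Let $\mathcal H$ be $(d_0,\epsilon)$-benign, $h\in\mathcal H$ and $|S|\le d_0$. Then*
$$\nu(\overline S)-\frac{2\epsilon}{p}P(\overline S)\;\le\;\operatorname{diam}_\mu\mathcal H(h,S)\;\le\;\nu(\overline S).\tag{4}$$
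*The bound of [1, Corollary 1] also holds:*
$$\operatorname{diam}_\mu\mathcal H(h,S)\ge P_1(S)+P_0(S)-2P(S)-2\epsilon\big(1-P(S)\big).\tag{5}$$

*Proof sketch.* Applying (1) to $g-g'$ gives $\mu(g)-\mu(g')=\nu(\overline S)-\nu(B)-\nu(B')$. The two lower bounds follow from the two sides of $P\le\nu\le P/p$. Appendix B gives the full proof.

For groups of equal probability, the right side of (5) is $-2\epsilon P(\overline S)\le 0$, whereas the left side of (4) is $2(1-2\epsilon)P(\overline S)$.

Having both sides of (4) lets us compare audits. Let $P$ be uniform, let $|S|\le s\le\min(d_0,|\mathcal X|)$, and take $R$ as in Corollary 1. By (3) and (4),
$$\operatorname{diam}_\mu\mathcal H(h,R)\le\nu(\overline R)\le\nu(\overline S)\le\operatorname{diam}_\mu\mathcal H(h,S)+\frac{2\epsilon}{p}.$$
Thus **on a benign class, no audit with budget at most $d_0$ improves on random sampling by more than $2\epsilon/p$.** The discussion after [1, Corollary 1] asserts optimality with no error term. A lower bound alone does not imply this, and we claim it only for $\epsilon=0$.

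## IV. Related work

*a) Manipulation-proof auditing.* The framework and the $\mu$-diameter are due to Yan and Zhang [2]. Their introduction already contains an example in which one group is shattered and the platform moves the parity by relabeling the unqueried points. Theorems 1 and 2, inequality (5) and the optimality of random sampling are due to Godinot et al. [1]. The optimal $u$ in (2) corresponds to the difference of their two extremal classifiers, which predict $x_A$ and $1-x_A$ outside $S$.

*b) Counting label flips.* The closest later work is by Verma, Manisha and Gujar [3], who bound the one-sided increase in disparity available to an unrestricted platform. They count each flipped label with weight $1/n_a$ and let the auditor favor the group in which a query matters most. Corollary 1 applies the same allocation rule to the diameter. Godinot, Azogagh, Ferry and Gambs [4] use these weights, on the audit set, to bound the number of false answers needed to pass an audit. In both works the quantity studied depends on the audited model, unlike the diameter in Theorem 1.

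*c) Missing outcomes.* If unqueried labels are viewed as missing data, Theorem 1 is a two-group form of Manski's worst-case bound [5]: the rate of a binary outcome is confined to an interval whose width is the probability that the outcome is missing. The usual derivation has the same outline as the proof in [1]. It splits the rate into observed and unobserved parts, finds both endpoints, and subtracts. Our proof subtracts first, so the observed part and the endpoints never appear.

*d) Linearity of parity measures.* The linear form (1) is standard, and underlies the reductions approach of Agarwal et al. [6]. The second equality of (2) is the duality between $\ell^\infty$ and $\ell^1$, familiar from the equivalent formulas for total variation distance [7, Section 4.1]. The link between disparity and the error in predicting the sensitive attribute, which we use in Corollary 2, goes back to Feldman et al. [8]; see also Menon and Williamson [9].

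## V. Conclusion and discussion

The main theorem of [1] rests on three facts: demographic parity is linear in the model, two consistent models can differ arbitrarily outside the audit set, and the two groups are disjoint. Our contribution is to apply these facts directly to the difference of two models, which reduces the proof to (2).

The argument also shows where a better guarantee must come from. If some difference of consistent models matches the sign of $P_1-P_0$ on every unqueried point, the diameter is $\nu(\overline S)$, however small the class is otherwise. An assumption on the platform can reduce the diameter only by ruling out that difference.

## References

[1] A. Godinot, E. Le Merrer, G. Trédan, C. Penzo and F. Taïani, "Under manipulations, are some AI models harder to audit?," arXiv:2402.09043, 2024.

[2] T. Yan and C. Zhang, "Active fairness auditing," in *Proc. ICML*, 2022. arXiv:2206.08450.

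[3] R. Verma, P. Manisha and S. Gujar, "Fairness auditing: Lower bounds on company manipulation," arXiv:2608.00568, 2026.

[4] A. Godinot, S. Azogagh, J. Ferry and S. Gambs, "Manipulation-proof oblivious audits against deceptive model providers," arXiv:2608.04365, 2026.

[5] C. F. Manski, "Anatomy of the selection problem," *Journal of Human Resources*, vol. 24, no. 3, 1989.

[6] A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford and H. Wallach, "A reductions approach to fair classification," in *Proc. ICML*, 2018.

[7] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. American Mathematical Society, 2017.

[8] M. Feldman, S. A. Friedler, J. Moeller, C. Scheidegger and S. Venkatasubramanian, "Certifying and removing disparate impact," in *Proc. KDD*, 2015.

[9] A. K. Menon and R. C. Williamson, "The cost of fairness in classification," arXiv:1705.09055, 2017.

## Appendix A. Proof of Theorem 2

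Put $k_a=\min(|\mathcal X_a\setminus S|,m')$. A member of $\mathcal D_m(d,S)$ is determined by the set of points outside $S$ at which it equals $1$. This can be any subset of $\overline S$ of size at most $m'$. If $g$ and $g'$ correspond to the sets $T$ and $T'$, then (1) gives
$$\mu(g)-\mu(g')=P_1(T)+P_0(T')-P_0(T)-P_1(T')\le\frac{k_1}{n_1}+\frac{k_0}{n_0}.$$
Exchanging $g$ and $g'$ gives the same bound on the absolute value. Equality holds when $T\subseteq\mathcal X_1\setminus S$ has size $k_1$ and $T'\subseteq\mathcal X_0\setminus S$ has size $k_0$. ∎

## Appendix B. Proof of Corollary 2

Enlarging $\mathcal H$ to $\{0,1\}^{\mathcal X}$ cannot decrease the diameter, so Theorem 1 gives the upper bound in (4).

For the lower bounds, take $g,g',B,B'$ from Definition 2, and let $x\notin S$.

- If $x_A=1$, then $g(x)-g'(x)=1-\mathbf 1_B(x)-\mathbf 1_{B'}(x)$ and $P_1(x)-P_0(x)=\nu(x)$.
- If $x_A=0$, the same two identities hold with their right sides negated.

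Since $g=g'$ on $S$, equation (1) yields
$$\operatorname{diam}_\mu\mathcal H(h,S)\ge\mu(g)-\mu(g')=\nu(\overline S)-\nu(B)-\nu(B').\tag{6}$$

For $x\in\mathcal X_a$ we have $\nu(x)=P(x)/P(\mathcal X_a)$, and therefore $P\le\nu\le P/p$.

By $\nu\le P/p$, both $\nu(B)$ and $\nu(B')$ are at most $\epsilon P(\overline S)/p$. Substituting in (6) gives the lower bound in (4).

By $\nu\ge P$, both $\nu(\overline S\setminus B)$ and $\nu(\overline S\setminus B')$ are at least $(1-\epsilon)P(\overline S)$. The right side of (6) therefore equals
$$\nu(\overline S\setminus B)+\nu(\overline S\setminus B')-\nu(\overline S)\;\ge\;2(1-\epsilon)P(\overline S)-\nu(\overline S).$$
Substituting $P(\overline S)=1-P(S)$ and $\nu(\overline S)=2-P_1(S)-P_0(S)$ gives (5). ∎
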